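\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Distributed Feature Screening with Selected Conditional Variables: Optimal Gaussian Rates for Every Fixed Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the limits of distributed partial correlation screening when a fixed number $q$ of conditional variables must be found among the $p$ features by forward selection. There are $N=nK$ Gaussian observations on $K$ machines, and each machine sends $B$ bits per feature in each of $T$ rounds. We assume $\log N\ll\log p\le n$ and $\log N\lesssim B\le n$. The signal is the smallest of the selection margins and the nonzero final partial correlations. First, if the correlation matrix has eigenvalues bounded above and below, the weakest signal that can be screened has order
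\[
\sqrt{\frac{\log p}{N}}+1\{T\le q\}\sqrt{\frac{\log p}{n}}\Big(\frac{\log p}{n+KB}\Big)^{T/2}.
\]
The lower bound needs only one important feature. Second, if the largest eigenvalue and the number of important features are unrestricted, the order is $\sqrt{\log p/(n+KB)}$ for every $T\le q$, and it drops to $\sqrt{\log p/N}$ at $T=q+1$. In this case $q$ rounds do no better than using one machine or sending raw observations. The lower bounds hold for arbitrary protocols, and all bounds match up to constants.
\end{abstract}

\section{Introduction}

Feature screening reduces an ultrahigh-dimensional problem to a manageable one before a model is fitted. The method of \citet{FL} ranks features by their marginal correlation with the response, so it can miss a feature that matters only jointly with others. A standard remedy is to condition on a few variables. These may be given in advance \citep{BFV}, or they may be found from the data, as in forward regression \citep{Wang} and the PC-simple algorithm \citep{BKM}.

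For data stored on $K$ machines, \citet{Li} proposed screening by aggregated moments, and \citet{PX} extended this approach to the Pearson partial correlation given a variable $Z$. Their three methods, SAPS, ACPS and JDPS, send a few numbers per feature in a single round. With $N$ observations, signal $N^{-\tau}$, $\log p=N^{v_1}$ and $K=N^{v_2}$, they obtain sure screening and ranking consistency when
\begin{equation}\label{eq:px}
v_1<1-2\tau-v_2 .
\end{equation}
Their bound for ACPS does not even involve $K$.

That theory presumes that every machine knows $Z$. In their data analysis, however, \citet{PX} take $Z$ to be the feature most correlated with the response, and their concluding remarks propose using several conditional variables. Selecting $q$ such variables one at a time, and then screening, takes $q+1$ rounds. We ask how far this can be improved. Can some other method, with arbitrary messages, manage with fewer rounds, and what must it lose?

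The related work on distributed sparse regression gives upper bounds. The averaged debiased lasso of \citet{Lee} has a remainder of order $\log p/n$ at fixed sparsity, where $n=N/K$. The methods of \citet{WKSZ} and \citet{JLY} shrink their error geometrically with the number of rounds, and \citet{AKN} analyze distributed greedy selection. Among lower bounds, \citet{Brav} and \citet{Hadar} use strong data processing inequalities to bound the total communication, and \citet{ACST} separate interactive from noninteractive estimation of a sparse mean. Closest to our lower bound is the work of \citet{DS} on finding one correlated pair of variables. Their Gaussian theorem requires $n\ge Cp^6$ and a correlation below $n^{-1/2}$, so it does not reach the screening regime, and it does not distinguish numbers of rounds. We know of no published lower bound for the present problem.

In this paper we find the optimal signal level, up to constants, for every fixed $q$ and every fixed number of rounds. The data are Gaussian, and the dimension and message length satisfy Condition~\ref{c:dim} below. With a bounded spectrum, each round improves the error by an explicit factor until the centralized rate is reached, at the latest in round $q+1$. If the features may share a common factor, rounds $2,\ldots,q$ do not improve the rate at all. In that case, with $K\le\sqrt N$ and $O(\log N)$ bits per feature, \eqref{eq:px} is the exact boundary for all methods that use at most $q$ rounds. Both lower bounds follow from a Gaussian analogue of the pointer chasing problem \citep{NW}.

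Section 2 describes the model and the methods. Section 3 states the optimal rates, and Section 4 presents the lower bound behind them. Section 5 discusses what remains open. The Appendix contains all proofs.

\section{Distributed Screening with Selected Conditional Variables}

\subsection{Model and Notations}

Let $(Y,X_1,\ldots,X_p)\sim N(0,\Sigma)$, where $\Sigma$ is an unknown correlation matrix, and write $X_0=Y$. Machine $k$ holds a set $\mathcal D_k$ of $n$ observations, and all $N=nK$ observations are independent. For $S\subset\{1,\ldots,p\}$ and a feature $j\notin S$, put $\omega_j(S)=|\rho_{Y,X_j|X_S}|$. Forward selection starts from $S_0=\emptyset$ and sets
\[
j_h=\arg\max_{j\notin S_{h-1}}\omega_j(S_{h-1}),\qquad S_h=S_{h-1}\cup\{j_h\},\qquad h=1,\ldots,q .
\]
The conditional variable is $Z=X_{S_q}$, and the set of important features is
\[
\M=\{j\notin S_q:\omega_j(S_q)>0\}.
\]
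For $q=1$ this is the population version of the choice made by \citet{PX}.

In each round of a \emph{$T$-round protocol}, the machines simultaneously write $Bp$ bits each on a public board. A message may be any function of the sender's data, the earlier rounds and random numbers. The output $\hat\M$ is computed from the board and random numbers. This covers a central server with free broadcasts, and a machine may divide its bits among the features as it likes.

Fix $\kappa\ge2$. Let $\U$ be the set of correlation matrices with $\lambda_{\min}(\Sigma)\ge1/\kappa$. Let $\W\subset\U$ consist of those that also have $\lambda_{\max}(\Sigma)\le\kappa$.

\subsection{Distributed Screening Methods}

We estimate correlations from signs, which avoids rounding errors. From $m$ observations, estimate $\Sigma_{lj}$ by $\sin\{\frac{\pi}{2m}\sum\mathrm{sgn}(X_lX_j)\}$. Since $E\,\mathrm{sgn}(X_lX_j)=\frac2\pi\arcsin\Sigma_{lj}$, Hoeffding's inequality gives
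\begin{equation}\label{eq:hoef}
P(|\text{error}|>x)\le2\exp(-2mx^2/\pi^2).
\end{equation}
We write $\eps(m)=5\sqrt{\log p/m}$. A local sign sum takes $\lceil\log_2(n+1)\rceil$ bits. Given estimated correlations and a signal level $\delta$, we run forward selection on the estimates and keep the features with $\hat\omega_j(\hat S_q)\ge\delta/2$.

\subsubsection{Two Simple Methods}

The \emph{stepwise method} is the analogue of ACPS and uses $q+1$ rounds. The machines first send their sign sums for row $0$ of $\Sigma$, which determines $\hat j_1$. They then do the same for rows $\hat j_1,\ldots,\hat j_q$ in turn.

The \emph{naive method} uses one round. If $KB\ge n$, each machine sends the signs of its first $\lfloor B/4\rfloor$ observations. Otherwise machine 1 screens its own data and sends the answer.

\subsubsection{Path-Weighted Screening}

On $\W$ one can do better, because few rows of $\Sigma$ have to be known accurately. Define the path weights
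\[
a_h(l)=\max_{0=i_0,i_1,\ldots,i_h=l}\ \prod_{s=1}^h|\Sigma_{i_{s-1}i_s}|,\qquad a_0(l)=1\{l=0\}.
\]
Indices may repeat, so $a_h\le a_{h+1}$. On $\W$ we have $\sum_j\Sigma_{lj}^2\le\kappa$ for every $l$, and hence
\begin{equation}\label{eq:weights}
\sum_l a_q(l)^2\le\kappa^q .
\end{equation}
Lemma~\ref{l:pert} shows that errors in row $l$ need only be controlled after multiplication by $a_q(l)$, whichever $q$ variables are conditioned on. Algorithm~\ref{alg} therefore assigns a fraction $a_q(l)^2$ of the machines to each entry of that row, and it updates the weights after each round.

\begin{algorithm}[ht]
\caption{One round of path-weighted screening}\label{alg}
\begin{algorithmic}[1]
\State Each machine takes a pilot matrix in $\W$ and computes its weights $\tilde a_q$. In the first round, the pilot of machine $k$ is a matrix $\Sigma^k\in\W$ within $\eps(n)$ of its local estimate in every entry. Later the pilot is the previous output.
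\State Each machine sends the signs of its first $\lfloor B/4\rfloor$ observations.
\State For each $l$ with $m_l=\lfloor K\tilde a_q(l)^2\rfloor\ge1$, machine $k$ sends $(l,m_l)$ and its sign sums for the entries $(l,j)$ with $(j+k)\bmod K<m_l$.
\State Machine 1 forms $\cL_0=\{l:\tilde a_q(l)\ge1/N\}$. For each $l\in\cL_0$ it adds the $\lfloor p/N^{2q+6}\rfloor$ indices $j$ with the largest local estimates of $|\Sigma_{lj}|$. It then adds all indices reachable in at most $q$ steps along pairs with $|\Sigma^1_{ij}|\ge1/N$. For each $l$ in the resulting list $\cL$, it sends row $l$ of $\Sigma^1$ to precision $1/N$.
\State Output any $\hat\Sigma\in\W$ whose entries are within $\eps(K\lfloor B/4\rfloor)$ of the estimates from step 2, within $3\eps(n)$ of the rows from step 4, and within $\eps(nm)$ of every estimate that step 3 supplies from $m$ cyclically consecutive machines.
\end{algorithmic}
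\end{algorithm}

If a matrix required by the algorithm does not exist, the identity is used.

\section{Theoretical Property}

Limits are taken as $N\to\infty$, with $q\ge1$, $T\ge1$ and $\kappa$ fixed. Constants may depend on these three numbers. We use two conditions.

\begin{condition}\label{c:dim}
$\log N=o(\log p)$, $\log p\le n$ and $C_0\log N\le B\le n$, where $C_0=C_0(q,\kappa)$ is a sufficiently large constant.
\end{condition}

\begin{condition}\label{c:sig}
At each of the $q$ selection steps, the largest $\omega_j(S_{h-1})$ exceeds all the others by at least $\delta$. Moreover, $\omega_j(S_q)\ge\delta$ for all $j\in\M$.
\end{condition}

Condition~\ref{c:dim} describes ultrahigh dimension and includes the regime \eqref{eq:px} for every $v_1>0$. The requirement $B\ge C_0\log N$ allows a few numbers per feature. Our lower bounds hold for all $1\le B\le n$. Condition~\ref{c:sig} is the usual minimum signal condition, together with a margin that makes $Z$ identifiable. Write $\W(\delta)$ and $\U(\delta)$ for the members of $\W$ and $\U$ that satisfy it, and put
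\begin{align*}
\delta_T^{\W}&=\sqrt{\frac{\log p}{N}}+1\{T\le q\}\sqrt{\frac{\log p}{n}}\Big(\frac{\log p}{n+KB}\Big)^{T/2},\\
\delta_T^{\U}&=\begin{cases}\sqrt{\log p/(n+KB)},&T\le q,\\ \sqrt{\log p/N},&T>q.\end{cases}
\end{align*}

\begin{proposition}\label{p:est}
Under Condition~\ref{c:dim}, Algorithm~\ref{alg} respects the message length for large $N$. There is a constant $C$ such that, after $T$ rounds, the partial correlations of $\hat\Sigma$ satisfy
\[
\max_{|S|\le q}\ \max_{j\notin S}|\hat\omega_j(S)-\omega_j(S)|\le C\delta_T^{\W}
\]
with probability tending to one, uniformly over $\W$.
\end{proposition}

Proposition~\ref{p:est} covers all conditioning sets at once, so it applies to any rule for choosing $q$ conditional features. The next theorem shows that its rate cannot be improved, even for forward selection alone.

\begin{theorem}[Bounded Spectrum]\label{t:W}
Assume Condition~\ref{c:dim} and fix $\eta\in(0,1)$. There are constants $C,c>0$ with the following properties.

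(a) If $\delta\ge C\delta_T^{\W}$, some $T$-round protocol has $P(\hat\M=\M)\to1$ uniformly over $\W(\delta)$.

(b) If $\delta\le c\delta_T^{\W}$ and $N$ is large, then for every $T$-round protocol there is a $\Sigma\in\W(\delta)$ with $|\M|=1$ under which
\begin{equation}\label{eq:fail}
P\big(\M\subseteq\hat\M,\ |\hat\M\setminus\M|\le p^{0.9}\big)\le\eta .
\end{equation}
\end{theorem}

Thus exact recovery is possible above the threshold, while below it even $p^{0.9}$ false discoveries do not buy sure screening. In particular, under the matrix in (b), a method with FDR at most $\alpha$ retains the important feature with probability at most $\alpha+\eta+o(1)$.

\begin{theorem}[Unrestricted Largest Eigenvalue]\label{t:U}
Assume Condition~\ref{c:dim} and fix $\eta\in(0,1)$. There are constants $C,c>0$ with the following properties.

(a) If $\delta\ge C\delta_T^{\U}$, then $P(\hat\M=\M)\to1$ uniformly over $\U(\delta)$, for the naive method when $T\le q$ and for the stepwise method when $T>q$.

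(b) If $\delta\le c\delta_T^{\U}$ and $N$ is large, then for every $T$-round protocol there is a $\Sigma\in\U(\delta)$ under which \eqref{eq:fail} holds.
\end{theorem}

Theorem~\ref{t:U} says that the last round brings the whole gain. For $T\le q$, its hard instances are small perturbations of a one-factor model, and a constant fraction of their features is important. The conditions of \citet{PX} do not restrict the largest eigenvalue, and for $q=1$ and $\delta\asymp N^{-\tau}$ their Conditions 1--3 hold on $\U(\delta)$.

For comparison with \eqref{eq:px}, let $\delta=N^{-\tau}$, $\log p\asymp N^{v_1}$, $K\asymp N^{v_2}$ and $B=\lceil C_0\log N\rceil$, where $v_1,v_2>0$ and $v_1+v_2<1$. Put $\bar v=\max(v_2,1-v_2)$. Screening is possible when $2\tau$ is below the value in the following table and impossible when it is above.
\begin{center}
\begin{tabular}{ccc}\hline
class & $T\le q$ & $T>q$\\ \hline
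$\W$ & $\min\{1-v_1,\ 1-v_1-v_2+T(\bar v-v_1)\}$ & $1-v_1$\\
$\U$ & $\bar v-v_1$ & $1-v_1$\\ \hline
\end{tabular}
\end{center}
For $v_2\le1/2$, the entry $\bar v-v_1$ gives exactly \eqref{eq:px}. For $v_2=1/2$ and $v_1>(q-1)/(2q)$, each further round up to $q+1$ strictly improves the exponent on $\W$.

\section{Lower Bound Based on a Hidden Chain}

Consider a variable $\xi_0$, which forms layer $0$, and $T+1$ layers of $L$ variables $\xi_{h,l}$, where $1\le h\le T+1$ and $1\le l\le L$. Draw \emph{pointers} $l_1,\ldots,l_{T+1}$ independently and uniformly from $\{1,\ldots,L\}$. Given the pointers, the variables are jointly normal with mean zero and variance one. Their only nonzero correlations are
\[
\mathrm{corr}(\xi_0,\xi_{1,l_1})=g,\qquad \mathrm{corr}(\xi_{h,l_h},\xi_{h+1,l_{h+1}})=-r,\quad 1\le h\le T,
\]
where $g,r\ge0$. Each of the $K$ machines receives $n$ independent observations, all with the same pointers.

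\begin{theorem}\label{t:chain}
Fix $T\ge1$ and $\eta\in(0,1)$. There is a $c=c(T,\eta)>0$ with the following property. Suppose that $L\to\infty$, $b\ge1$, $nKb=L^{o(1)}$, $\log L\le n$ and
\[
g^2\le\frac{c\log L}{n},\qquad r^2\le\frac{c\log L}{n+Kb}.
\]
If a $T$-round protocol with messages of $bL$ bits outputs a list of at most $L^{0.95}$ indices, then for large $L$ the list contains $l_{T+1}$ with probability at most $\eta$.
\end{theorem}

The main difficulty is the factor $\log L$, which is a power of $N$ in the screening regime. The classical pointer chasing argument keeps the next pointer nearly uniform. That is false here: raw signs can reveal a constant multiple of $\log L$ nats about it, which is enough for the machines to send all their data on the surviving candidates in the next round.

We show instead that, after $t$ rounds, the likelihood ratio of the alternate pointers $l_{t+1},l_{t+3},\ldots$ stays below a small power of $L$, even given all other layers. As long as this holds, a single machine cannot adapt its next message to the columns at these pointers, and they behave like fresh Gaussian vectors. Each bit about a neighbouring column then carries only $O(r^2)$ nats about the link. This bounds the likelihood ratio of $l_{t+2},l_{t+4},\ldots$ after $t+1$ rounds and continues the induction.

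To control the dependence that messages create between columns, we reveal a random number of them. This pinning device is due to \citet{Mont} and \citet{RT}. We also use Maurey's sampling argument, and the following inequality of \citet{Tal}: any law $\mu$ on $R^d$ has a coupling $(x,x')$ with the standard normal law $\gamma$ such that $E|x-x'|^2\le2D(\mu\|\gamma)$, where $D$ is the Kullback--Leibler divergence.

\section{Concluding Remarks}

With a known conditional variable, one round of aggregation attains the centralized rate. When the conditional variables are selected, the number of rounds governs the attainable signal level, and we have determined this dependence for two Gaussian classes. Three questions remain. First, our constants depend on $q$, and a growing number of conditional variables needs a finer analysis. Second, we have assumed that $p$ exceeds every power of $N$. Third, for a sparse $\M$ together with an unbounded spectrum, our results only place the optimal rate between $\delta_T^{\W}$ and $\delta_T^{\U}$.

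\section*{Appendix: Proofs of Theorems}

\subsection*{A.1 The hidden chain}

By conditioning on its random numbers, we may take the protocol to be deterministic. Throughout this part, $c$ is small, $L$ is large, and constants depend only on $T$. Put
\[
A=L^{1/400},\qquad m=\lfloor\sqrt L\rfloor,\qquad \phi(a)=a\log a-a+1,\qquad d(a,a')=a'\phi(a/a').
\]
The function $d$ is nonnegative and jointly convex. Since $d(a,a')=\int_{a'}^a(a-s)s^{-1}\,ds$, it does not increase when both arguments are clipped to the same interval.

Let $P$ be the joint law of the pointers and the data. Let $\Gamma$ be the tridiagonal correlation matrix of $(\xi_0,\xi_{1,l_1},\ldots,\xi_{T+1,l_{T+1}})$. Its eigenvalues lie in $[1/2,3/2]$. Let $w^k\in(R^n)^{T+2}$ collect the columns of these variables on machine $k$.

Fix a \emph{level} $t\in\{0,\ldots,T\}$. Let $P_t$ be the law obtained by setting to zero the links between layers $h-1$ and $h$ for all $h>t$. All pointers are still drawn. Let $\Gamma_t$ be the corresponding matrix, and put
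\[
H_t=\{t+1,t+3,\ldots\}\cap\{1,\ldots,T+1\}.
\]
Split $w=(x,y)$, where $x$ holds the layers in $H_t$. Since $\Gamma$ is tridiagonal, $x$ has the standard normal law $\gamma$ under $P$, and $y$ has the same law under $P$ and $P_t$. Hence
\[
\frac{dP}{dP_t}=\prod_{k=1}^Kf(x^k,y^k),
\]
where $f(\cdot,y)$ is the density with respect to $\gamma$ of $x$ given $y$ under $P$.

If $t\ge1$, split further $y=(z,u)$, where $z$ holds layers $0,\ldots,t-1$ and $u$ holds the layers in $H_{t-1}$. Let $\nu_z$ be the law of $u$ given $z$ under $P$. Since $x$ and $z$ are independent under $P$, Bayes' formula gives
\begin{equation}\label{eq:bayes}
P(du\mid x,z)=f(x,z,u)\,\nu_z(du).
\end{equation}

We next truncate $f$. Let $\Pi$ be the projection onto the Euclidean ball of radius $n$. For $|y|\le n$, let $\tilde f(x,y)$ be $f(\Pi x,y)$ clipped to $[1/A,A]$. For $|y|>n$, put $\tilde f=1$. Write $\mu\tilde f(y)=\int\tilde f(x,y)\mu(dx)$, and define the conditional density $\bar f=\tilde f/\gamma\tilde f$, which takes values in $[A^{-2},A^2]$.

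\begin{lemma}\label{l:kernel}
(a) $E_{P_t}|f-\tilde f|(w^k)\le1/L$ and $E_{P_t}|f-\bar f|(w^k)\le2/L$.

(b) The class $\mathcal C=\{\mu\tilde f:\mu\text{ a probability law}\}$ contains an $A^{-5}$-net for the supremum norm with at most $\exp(A^{13})$ elements.

(c) If $t\ge1$, then for all $z$ and $\mu$,
\[
\int d\big(\mu\tilde f(z,u),\gamma\tilde f(z,u)\big)\,\nu_z(du)\le8r^2D(\mu\|\gamma).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:kernel}]
(a) Let $1+e_i$ be the eigenvalues of $\Gamma_t^{-1}\Gamma$, so that $e_i=O(g+r)$. For $\lambda\in\{800,-801\}$, Gaussian integration gives
\begin{equation}\label{eq:moment}
E_{P_t}f^{1+\lambda}=\prod_i\{(1+e_i)^{\lambda}(1-\lambda e_i)\}^{-n/2}\le\exp\{Cn(g^2+r^2)\}\le\sqrt L,
\end{equation}
because the terms linear in $e_i$ cancel. Where $|x|,|y|\le n$, we have $|f-\tilde f|\le A^{-800}(f^{801}+f^{-800})$, so this region contributes at most $2L^{-3/2}$. Its complement has probability at most $e^{-n^2/C}$ under both $P$ and $P_t$, and there $|f-\tilde f|\le f+A$. As $n\ge\log L$, the first bound follows. The second follows from $\int|\tilde f-\bar f|\,d\gamma=|\gamma\tilde f-1|\le\int|\tilde f-f|\,d\gamma$.

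(b) On the product of the two balls, $\log f$ has gradient $O(n)$, so $\tilde f$ is $O(An)$-Lipschitz. Take a grid of mesh $A^{-6}/(Cn)$ in each ball. Each grid has logarithmic size $O(n\log(An))=L^{o(1)}$. Given $\mu$, let $\hat\mu$ be the empirical law of $\lceil A^{12.5}\rceil$ independent draws from it. By Hoeffding's inequality, $|\hat\mu\tilde f(y)-\mu\tilde f(y)|>A^{-5}/2$ has probability at most $2\exp(-\sqrt A/2)$ for each $y$. Some realization therefore works at all grid points $y$. Project its atoms onto the ball and round them to the grid. The result approximates $\mu\tilde f$ within $A^{-5}$ everywhere, and there are at most $\exp(A^{13})$ possible results.

(c) The law \eqref{eq:bayes} is normal. Its covariance does not depend on $x$ and is at least $I/2$. Its mean is $2r$-Lipschitz in $x$, because for $t\ge1$ all links that touch $H_t$ have size $r$. Therefore
\[
\int d\big(\tilde f(x,z,u),\tilde f(x',z,u)\big)\nu_z(du)\le D\big(P(\cdot\mid\Pi x,z)\,\|\,P(\cdot\mid\Pi x',z)\big)\le4r^2|x-x'|^2 .
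\]
Average over Talagrand's coupling and use the joint convexity of $d$.
\end{proof}

We now introduce the pinning at level $t$. Take independent uniform permutations $\pi=(\pi_h)_{h\in H_t}$ of $\{1,\ldots,L\}$, an independent uniform $J\in\{0,\ldots,\lfloor L/2\rfloor-1\}$, and an independent uniform $i^*\in\{1,\ldots,m\}$. Represent the pointers as
\[
l_h=\pi_h(J+i^*),\qquad h\in H_t.
\]
Equivalently, $(\pi,J,i^*)$ is generated from these pointers and fresh random numbers. We use independent random numbers for different levels. Let $x_i^k$ collect the columns $(h,\pi_h(i))$, $h\in H_t$, of machine $k$. Thus $x^k=x^k_{J+i^*}$.

Let $\mathcal E$ consist of $\pi$, the pointers outside $H_t$, and all data in the layers outside $H_t$. Let $\F_0$ be generated by $\mathcal E$, $J$ and all $x_i^k$ with $i\le J$. Order the messages by round and then by machine. For $s\le Kt$, let $\F_s$ be generated by $\F_0$ and the first $s$ messages, and put $\G_s=\F_s\vee\sigma(i^*)$.

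Under $P_t$, and also under $P_{t-1}$ if $t\ge1$, the layers in $H_t$ are pure noise, and $i^*$ is independent of $\F_s$ and the data. Given $\F_s$, the unrevealed columns of different machines are therefore independent. Those of machine $k$ are standard normal, conditioned on reproducing the messages that this machine has sent. Let $\mu_s^k$ be the resulting law of $(x^k_{J+1},\ldots,x^k_{J+m})$, with marginals $\mu^k_{s,i}$. It is the same under $P_t$ and $P_{t-1}$, and it changes only when machine $k$ speaks.

\begin{lemma}\label{l:pin}
Under $P_t$, and under $P_{t-1}$ if $t\ge1$, for all $s\le Kt$ and $i\le m$,
\[
\sum_kED(\mu^k_{s,i}\|\gamma)\le2KTb,\qquad \sum_kED\Big(\mu_s^k\,\Big\|\bigotimes_{i=1}^m\mu^k_{s,i}\Big)\le9KTb .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:pin}]
Write $x_i=(x_i^k)_{k\le K}$, and let $M$ denote the first $s$ messages. Define the mutual informations
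\[
\iota(j)=I(x_{j+1};M\mid x_1,\ldots,x_j,\mathcal E)=I(x_{j+1};M,x_1,\ldots,x_j,\mathcal E).
\]
The chain rule gives $\sum_{j<L}\iota(j)\le KTbL$. Since the permutations are uniform, $\iota(j)$ is unchanged if $x_{j+1}$ is replaced by any later $x_i$. Hence $\iota$ is nondecreasing, and $\iota(j)\le KTbL/(L-j)$.

Given $J=j$, the first sum in the lemma equals $\iota(j)\le2KTb$. The second equals
\[
\sum_{i=0}^{m-1}\{\iota(j+i)-\iota(j)\}\le m\{\iota(j+m)-\iota(j)\}.
\]
The average over $j$ telescopes and is at most $4KTb\,m^2/\lfloor L/2\rfloor\le9KTb$.
\end{proof}

Let $\tilde P$ have density $\prod_k\bar f(x^k,y^k)$ with respect to $P_t$. By Lemma~\ref{l:kernel}(a), $\|P-\tilde P\|_1\le2K/L$. Define
\[
R_{s,i}=\prod_k\mu^k_{s,i}\bar f(y^k),\qquad G_t=\Big\{\max_{s\le Kt}R_{s,i^*}\le A\Big\}.
\]
Then $R_{s,i^*}$ is the density of $\tilde P$ with respect to $P_t$ on $\G_s$, and $G_0$ is certain. The next lemma says that, on $G_t$, the hidden columns of any one machine may be replaced by fresh draws.

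\begin{lemma}\label{l:replace}
Fix a machine $k$ and a family $\Psi$ of at most $\exp(L^{1/4})$ measurable functions of $w$ with values in $[0,1]$. Let $\hat\psi\in\Psi$ be chosen using the first $t$ rounds, the data of machine $k$, the pointers outside $H_t$ and independent random numbers. Then
\[
E_P\big[1_{G_t}\hat\psi(w^k)\big]\le E_{P_t}\int\hat\psi(x,y^k)f(x,y^k)\,\gamma(dx)+L^{-1/10}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:replace}]
We use the following bound. Let $(x_1,\ldots,x_m)$ have law $\mu$ with marginals $\mu_i$, and let the functions $F_{\psi,i}$ take values in $[0,M]$. Then
\begin{equation}\label{eq:ulln}
E\max_{\psi\in\Psi}\frac1m\sum_i\{F_{\psi,i}(x_i)-\mu_iF_{\psi,i}\}\le M\sqrt{\frac{\log|\Psi|+D(\mu\|\otimes_i\mu_i)}{2m}}.
\end{equation}
Indeed, for $\lambda>0$, the variational formula for $D$ and Hoeffding's lemma bound $\lambda$ times the left side by $D(\mu\|\otimes_i\mu_i)+\log|\Psi|+\lambda^2M^2/(8m)$. Optimizing over $\lambda$ gives \eqref{eq:ulln}.

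Condition on the random numbers used by $\hat\psi$. Append a last step $s^*=Kt+1$ in which machine $k$ reveals all its data, so that $\hat\psi$ is $\F_{s^*}$-measurable. Put $F_\psi^j(x)=\bar f(x,y^j)$ for $j\ne k$, and $F_\psi^k(x)=\bar f(x,y^k)\psi(x,y^k)$. Define
\[
\chi_{s,i}=1\{R_{s',i}\le A\text{ for all }s'<s\},\qquad
V_s(\psi)=\frac1m\sum_{i=1}^m\chi_{s,i}\prod_{j=1}^K\mu^j_{s,i}F^j_\psi .
\]
Averaging over $i^*$ and using the conditional independence of the machines, we get
\[
E_{\tilde P}\big[1_{G_t}\hat\psi(w^k)\big]=E_{P_t}V_{s^*}(\hat\psi),\qquad
V_0(\psi)=\int\psi(x,y^k)\bar f(x,y^k)\gamma(dx).
\]

Suppose that machine $j$ speaks at step $s$. The coefficients
\[
\alpha_{\psi,i}=\chi_{s,i}\prod_{j'\ne j}\mu^{j'}_{s-1,i}F^{j'}_\psi
\]
are $\F_{s-1}$-measurable. They are at most $A^3$, because $R_{s-1,i}\le A$ when $\chi_{s,i}=1$, and $\bar f\ge A^{-2}$. Since $\chi_{s,i}\le\chi_{s-1,i}$,
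\[
V_s(\psi)-V_{s-1}(\psi)\le E_{P_t}\Big[\frac1m\sum_i\alpha_{\psi,i}\big\{F^j_\psi(x^j_{J+i})-\mu^j_{s-1,i}F^j_\psi\big\}\,\Big|\,\F_s\Big].
\]
Apply \eqref{eq:ulln} conditionally on $\F_{s-1}$ with $M=A^5$, and then Jensen's inequality and Lemma~\ref{l:pin}. Summing over $s$ gives
\[
E_{P_t}\max_\psi\{V_{s^*}(\psi)-V_0(\psi)\}\le(KT+1)A^5\sqrt{\frac{L^{1/4}+9KTb}{2m}}=L^{-9/80+o(1)} .
\]
Replacing $\tilde P$ by $P$ and $\bar f$ by $f$ costs at most $(2K+2)/L$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:chain}]
We show that, for $1\le t\le T$,
\begin{equation}\label{eq:ind}
P(G_t^c)\le P(G_{t-1}^c)+(16T+400)\sqrt c+o(1).
\end{equation}
Apart from $G_{t-1}$ and $P_{t-1}$, all notation refers to level $t$.

\emph{Step 1: the information in one message.} Put $F_s^k=\mu^k_{s,i^*}\tilde f$. For each $y$, the sequence $F_s^k(y)$ is a $\G_s$-martingale under both $P_t$ and $P_{t-1}$. If machine $k$ speaks at step $s$, define
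\[
\Delta_s(y)=E_{P_t}\big[\phi\big(F_s^k(y)/F_{s-1}^k(y)\big)\,\big|\,\G_{s-1}\big],\qquad \Delta_s^*=\Delta_s(y^k).
\]
The conditional expectation is the same under $P_{t-1}$. The ratio inside $\phi$ has conditional mean one and is at most $A^2$, so $0\le\Delta_s\le2\log A$. At $y=y^k$ the ratio equals $R_{s,i^*}/R_{s-1,i^*}$. Hence
\begin{equation}\label{eq:comp}
\Delta_s^*=E_{\tilde P}\big[\log R_{s,i^*}-\log R_{s-1,i^*}\,\big|\,\G_{s-1}\big].
\end{equation}

\emph{Step 2: replacing the neighbouring columns.} Messages within a round are simultaneous. The function $\Delta_s(\cdot)$ is therefore determined by the first $t-1$ rounds, the data of machine $k$, and $(\pi,J,i^*)$. This triple is generated from independent random numbers and the pointers in $H_t$, which lie outside $H_{t-1}$.

Moreover, $\Delta_s$ is a mixture of functions $\phi(F/F')$ with $F,F'\in\mathcal C$. Draw one member of the mixture with fresh random numbers, and round $F$ and $F'$ to the net of Lemma~\ref{l:kernel}(b). Rounding changes the function by at most $2(\log A)(A+A^3)A^{-5}\le1/A$. After division by $A^3$, it takes values in $[0,1]$ and belongs to a fixed family of size at most $\exp(2A^{13})\le\exp(L^{1/4})$. So Lemma~\ref{l:replace} applies at level $t-1$, where it resamples $u$ from $P(du\mid x,z)$. By \eqref{eq:bayes} and $A^3L^{-1/10}\le1/A$,
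\[
E_P[1_{G_{t-1}}\Delta_s^*]\le E_{P_{t-1}}\int\Delta_s(z^k,u)f(x^k,z^k,u)\,\nu_{z^k}(du)+3/A .
\]

\emph{Step 3: summing the information.} Under $P_{t-1}$, with $u$ drawn from $\nu_{z^k}$, the triple $(x^k,z^k,u)$ has the law of $w^k$ under $P_t$. By Lemma~\ref{l:kernel}(a), replacing $f$ by $\tilde f$ in the last display costs at most $2(\log A)/L\le1/A$. Conditioning on $\G_{s-1}$ then turns $\tilde f(x^k,\cdot)$ into $F^k_{s-1}$. By the martingale property,
\[
\Delta_sF^k_{s-1}=E_{P_{t-1}}\big[d(F^k_s,F^k_0)-d(F^k_{s-1},F^k_0)\,\big|\,\G_{s-1}\big].
\]
The sum over the steps of each machine telescopes. Since $F_0^k=\gamma\tilde f$, Lemmas~\ref{l:kernel}(c) and \ref{l:pin} give
\begin{align*}
E_P\Big[1_{G_{t-1}}\sum_{s\le Kt}\Delta_s^*\Big]
&\le8r^2\sum_kE_{P_{t-1}}D(\mu^k_{Kt,i^*}\|\gamma)+4KT/A\\
&\le16r^2KTb+o(1)\le16Tc\log L+o(1).
\end{align*}
With $v=\sqrt c\log L$, Markov's inequality yields
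\begin{equation}\label{eq:markov}
P\Big(\sum_s\Delta_s^*>v\Big)\le P(G_{t-1}^c)+16T\sqrt c+o(1).
\end{equation}

\emph{Step 4: bounding the likelihood ratio.} Let $\sigma$ be the first $s\ge0$ at which $s=Kt$, or $R_{s,i^*}>A$, or $\Delta_1^*+\cdots+\Delta_{s+1}^*>v$. This is a stopping time, and \eqref{eq:comp} gives $E_{\tilde P}\log R_{\sigma,i^*}\le v$. The negative part of this logarithm has mean at most $E_{\tilde P}R_{\sigma,i^*}^{-1}=1$. Therefore
\[
\tilde P\Big(G_t^c,\ \sum_s\Delta_s^*\le v\Big)\le\tilde P(R_{\sigma,i^*}>A)\le\frac{v+1}{\log A}=400\sqrt c+o(1).
\]
Together with \eqref{eq:markov} and $\|P-\tilde P\|_1=o(1)$, this proves \eqref{eq:ind}.

Finally, work at level $T$, and let $\mathcal S$ be the event that the output list contains $l_{T+1}$. It belongs to $\G_{KT}$. Under $P_T$ the pointer $l_{T+1}$ is independent of the board, so $P_T(\mathcal S)\le L^{-0.05}$. Thus
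\[
P(\mathcal S)\le P(G_T^c)+2K/L+AL^{-0.05}\le T(16T+400)\sqrt c+o(1),
\]
which is below $\eta$ when $c$ is small and $L$ is large.
\end{proof}

\subsection*{A.2 Path-weighted screening}

For a correlation matrix $\Sigma'$, define
\[
e_h(\Sigma')=\max_{l,j}a_h(l)\,|\Sigma'_{lj}-\Sigma_{lj}|,\qquad e_{-1}=0,
\]
where the weights $a_h$ are those of the true matrix $\Sigma$.

\begin{lemma}\label{l:pert}
If $\Sigma,\Sigma'\in\W$ and $|S|\le q$, then the values of $\omega_j(S)$ under $\Sigma$ and $\Sigma'$ differ by at most $Ce_q(\Sigma')$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:pert}]
Restrict both matrices to $V=\{0,j\}\cup S$. Let $\Omega$ and $\Omega'$ be their inverses, and put $E=\Sigma'-\Sigma$. Let $\beta(i,l)$ be the largest product of absolute entries of $\Sigma$ along a walk from $i$ to $l$ in $V$, with $\beta(i,i)=1$. Each term of the cofactor defining $\Omega_{il}$ contains such a product, so $|\Omega_{il}|\le C\beta(i,l)$. Also $\beta(0,j)\beta(j,l)\le\beta(0,l)$.

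Let $l\ne l'$ belong to $V$. An optimal walk from $0$ to $l$ may be taken without repetitions. Stopped at its first visit to $\{l,l'\}$, it has at most $q$ edges. Hence $\beta(0,l)\le\max\{a_q(l),a_q(l')\}$. Since $E$ is symmetric with zero diagonal, $\beta(0,l)|E_{ll'}|\le e_q(\Sigma')$ for all $l,l'\in V$.

The identity $\Omega-\Omega'=\Omega E\Omega'$ now bounds each of
\[
|\Omega_{00}-\Omega'_{00}|,\qquad|\Omega_{0j}-\Omega'_{0j}|,\qquad|\Omega_{0j}|\,|\Omega_{jj}-\Omega'_{jj}|
\]
by $Ce_q(\Sigma')$. The result follows because $\omega_j(S)=|\Omega_{0j}|/\sqrt{\Omega_{00}\Omega_{jj}}$ and all diagonal entries lie in $[1/\kappa,\kappa]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:est}]
\emph{Message length.} Step 2 takes at most $Bp/2$ bits. By \eqref{eq:weights}, step 3 takes at most $2\kappa^qp$ sign sums and $o(p)$ further bits. In step 4, $|\cL_0|=O(N^2)$, and each row of $\Sigma^1$ has $O(N^2)$ entries of size at least $1/N$. Hence $|\cL|=O(p/N^4)$. Each row takes $O(N^2\log p)=O(N^3)$ bits, so this step takes $o(p)$ bits. The total is at most $Bp$ when $C_0$ is large.

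\emph{Two good events.} By \eqref{eq:hoef} and a union bound, with probability tending to one, every estimate of an entry of $\Sigma$ from a set of cyclically consecutive machines, or from the observations of step 2, has error at most $\eps(\text{sample size})$. On this event the true $\Sigma$ satisfies all constraints in the algorithm, so the required matrices exist. Each $\Sigma^k$ is then within $2\eps(n)$ of $\Sigma$ in every entry.

Next let $\theta=C_1\sqrt{\log N/n}$, with $C_1$ so large that a local estimate has error above $\theta/4$ with probability at most $N^{-2q-9}$. There are $O(N)$ indices $l$ with $a_q(l)\ge\theta$, and each has $O(N)$ indices $j$ with $|\Sigma_{lj}|\ge\theta/2$. By a union bound and Markov's inequality, the following holds on machine 1 with probability tending to one. All these entries have error at most $\theta/4$, and each of these rows has at most $p/(2N^{2q+6})$ entries with a larger error. Consequently,
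\begin{equation}\label{eq:short}
l\in\cL_0,\ a_q(l)\ge\theta,\ |\Sigma_{lj}|\ge\theta\ \Longrightarrow\ j\text{ is among the first additions in step 4}.
\end{equation}
We work on both events.

\emph{One round.} Fix $0\le h\le q$. Let $e$ be $1/N$ plus $q$ times the largest value of $e_{h-1}$ among the pilots. Telescoping the product along an optimal walk shows that $\tilde a_q(l)\ge a_h(l)-e$ for every $l$ and every pilot. Fix $l$, write $a=a_h(l)$, and let $\zeta$ be the largest error in row $l$ of the output.

Suppose first that $a\ge2e$. Then $l\in\cL_0$, and $m_l\ge\lfloor Ka^2/4\rfloor$ on every machine. Steps 3 and 4 give $\zeta\le C\eps(n\max\{1,Ka^2\})$, so $a\zeta\le C\eps(N)$.

Suppose next that $a<\theta$. Step 2 gives $a\zeta\le C\theta\eps(KB)\le C\eps(N)$, since $B\ge\log N$.

In the remaining case $\theta\le a<2e$, and step 2 gives $a\zeta\le Ce\,\eps(KB)$. We claim that also $a\zeta\le Ce\,\eps(n)$. This follows from step 4 if $l\in\cL$. Otherwise take an optimal walk to $l$ and its first vertex outside $\cL_0$. The product up to that vertex is less than $2e$. By \eqref{eq:short}, the vertex is among the first additions in step 4. As $l\notin\cL$, some later edge $(i,j)$ of the walk has $|\Sigma^1_{ij}|<1/N$, and so $|\Sigma_{ij}|\le3\eps(n)$. Then $a\le6e\,\eps(n)$, and the claim follows from $\zeta\le2$.

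Combining the cases, and using $\eps(n+KB)\le5$, we obtain
\[
e_h(\text{output})\le C\eps(N)+C\eps(n+KB)\max_{\text{pilots}}e_{h-1}(\text{pilot}).
\]
Iterate backwards from $h=q$ in round $T$. If $T\le q$, the recursion ends at the first pilots, for which $e_{q-T}\le2\eps(n)$. If $T>q$, it ends at $e_{-1}=0$. In both cases $e_q(\hat\Sigma)\le C\delta_T^{\W}$, and Lemma~\ref{l:pert} completes the proof.
\end{proof}

\subsection*{A.3 The screening thresholds}

\begin{proof}[Proof of Theorem \ref{t:W}]
If all partial correlations are estimated with error below $\delta/2$, then $\hat S_q=S_q$ and $\hat\M=\M$. Part (a) therefore follows from Proposition~\ref{p:est}. For part (b), it suffices to treat the two terms of $\delta_T^{\W}$ separately.

Let $0\le t\le q$. Take the hidden chain with $t+1$ layers of size $L=\lfloor(p-q)/(t+1)\rfloor$, and with $g,r\le8^{-q-1}$. The features are the variables $\xi_{h,l}$, independent standard normal variables $W_1,\ldots,W_{q-t}$, and enough independent noise variables to make $p$ in all. Put
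\[
Y=\sum_{i=1}^{q-t}8^{-i}W_i+\alpha\xi_0,
\]
where $\alpha>0$ makes the variance one. Then $\|\Sigma-I\|\le1/2$, so $\Sigma\in\W$.

Forward selection first takes $W_1,\ldots,W_{q-t}$, with margins at least $g$. The residual of $Y$ is then $\alpha\xi_0$. Suppose that it has also taken the chain variables in layers $1,\ldots,h-1$. Every remaining feature other than $\xi_{h,l_h}$ is independent of $Y$ and the selected features jointly, so it has partial correlation zero. By the cofactor formula for a tridiagonal matrix, the partial covariance of $\xi_0$ and $\xi_{h,l_h}$ has absolute value $gr^{h-1}$ divided by the determinant of the correlation matrix of the selected chain variables. This determinant and both residual variances are at most one. Thus forward selection follows the chain, $\M$ consists of $\xi_{t+1,l_{t+1}}$ alone, and $\Sigma\in\W(gr^t)$.

For the second term, let $T\le q$ and take
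\[
t=T,\qquad g=c'\sqrt{\log p/n},\qquad r=c'\sqrt{\log p/(n+KB)}
\]
with a small constant $c'$. The machines can generate this screening problem from the chain data without knowing the pointers. From $\hat\M$, output the selected features of the last layer if there are at most $p^{0.9}+1\le L^{0.95}$ of them, and the empty list otherwise. This list contains $l_{T+1}$ on the event in \eqref{eq:fail}. Theorem~\ref{t:chain}, with $b=Bp/L=O(B)$, bounds the probability of that event by $\eta$ on average over the pointers, and hence for some choice of them.

For the first term, take $t=0$ and $g=c'\sqrt{\log p/N}$, and give the procedure all the data. Relative to $g=0$, each of the $L$ alternatives has a likelihood ratio with second moment $(1-g^2)^{-N}\le p^{0.05}$, by the identity in \eqref{eq:moment}. By the Cauchy--Schwarz inequality, the average probability of the event in \eqref{eq:fail} is at most $\{p^{0.05}(p^{0.9}+1)/L\}^{1/2}\to0$.
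\end{proof}

\begin{proof}[Proof of Theorem \ref{t:U}]
(a) By \eqref{eq:hoef}, with probability tending to one, the correlations used by either method all have error $O(\delta_T^{\U})$. We may assume $\delta\le1$, so this error is small when $C$ is large. A partial correlation is Lipschitz near correlation matrices of order at most $q+2$ with smallest eigenvalue at least $1/\kappa$. Hence all partial correlations used have error below $\delta/2$, and $\hat\M=\M$.

(b) For $T>q$, use Theorem~\ref{t:W}(b). For $T\le q$ it suffices to treat $T=q$. Take the hidden chain with $q+1$ layers of size $L=\lfloor p/(q+1)\rfloor$ and with $g=r=c'\sqrt{\log p/(n+KB)}$. Let $F\sim N(0,1/2)$ be independent of the chain, and put
\[
Y=\xi_0+F,\qquad X_{h,l}=\xi_{h,l}+F\quad(h\le q),\qquad X_{q+1,l}=\xi_{q+1,l}.
\]
Complete the features with independent noise and standardize all variables. None of this requires knowing the pointers. For small $c'$ we have $\lambda_{\min}(\Sigma)\ge\frac23(1-2r)\ge\frac12$.

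We compute on the scale before standardization. In the first step, $X_{1,l_1}$ wins by the margin $2r/3$. Suppose that $X_{1,l_1},\ldots,X_{h-1,l_{h-1}}$ have been selected, where $2\le h\le q+1$, and put $\beta=1/(h+1)$. At $r=0$, the response and each remaining feature of the first $q$ layers have regression coefficient $\beta$ on each selected feature. Their residual variances are $1+\beta$, and their residual covariance is $\beta$.

Let $h\le q$. The features of the last layer have partial correlation zero. The remaining features of the first $q$ layers, other than $X_{h,l_h}$, share one value $\beta/(1+\beta)+O(r)$. The feature $X_{h,l_h}$ differs from them only in that its covariance with $X_{h-1,l_{h-1}}$ is smaller by $r$. This raises its residual covariance with $Y$ by $\beta r+O(r^2)$ and its residual variance by $2\beta r+O(r^2)$. It therefore wins by the margin
\[
\frac{\beta r}{(1+\beta)^2}+O(r^2).
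\]

Finally, let $h=q+1$. The unselected features of the first $q$ layers have partial correlations bounded away from zero. The feature $X_{q+1,l_{q+1}}$ has residual covariance $\beta r+O(r^2)$ with $Y$, and all other features have partial correlation zero. Hence $\Sigma\in\U(c''r)$ for a constant $c''>0$, and $\M$ meets the last layer only in $X_{q+1,l_{q+1}}$. Theorem~\ref{t:chain} gives \eqref{eq:fail} as in the previous proof.
\end{proof}

\end{document}
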